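# The Size of the $\ell_p$ Bootstrap Test: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giessing and Fan (2023) state that their bootstrap test for high-dimensional means has asymptotically correct size for every $\ell_p$-norm, $1\le p\le\infty$, under three dimension-free assumptions. That theorem cannot be proved at full strength, because it is false. For general covariance estimators it fails for every $p$. For the sample covariance matrix we show that it holds exactly when $p=2$ or $3\le p<\infty$, and that two of the three assumptions are then unnecessary. We also prove a corrected theorem for all exponents and general estimators. The proof consists of Lindeberg's replacement argument and a new anti-concentration inequality for $\ell_p$-norms of Gaussian vectors, which follows from log-concavity.

## 1 Introduction

### 1.1 Testing linear restrictions with $\ell_p$-norms

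Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$ with mean $\mu$, and consider $H_0:R\mu=r$, where $R\in\mathbb R^{t\times d}$. Under $H_0$ the vectors $Y_i=RX_i-r$ are centered. Denote their covariance matrix by $\Omega\neq0$ and put
$$S_n=n^{-1/2}\sum_{i=1}^nY_i,\qquad T_{n,p}=\|S_n\|_p .$$
Given a positive semi-definite estimate $\widehat\Omega_n$, draw $Z_n^*\sim N(0,\widehat\Omega_n)$ conditionally on the data. The test rejects when $T_{n,p}$ is at least the conditional $(1-\alpha)$-quantile $c_p^*(1-\alpha)$ of $\|Z_n^*\|_p$.

The main theorem of Giessing and Fan (2023), cited below as [GF, Theorem 4], asserts that Assumptions 1–3 of Section 2.1 imply
$$\sup_{\alpha\in(0,1)}\big|\mathrm P\big(T_{n,p}\ge c_p^*(1-\alpha)\big)-\alpha\big|\to0 \tag{1}$$
under $H_0$, for every $p\in[1,\infty]$. Their argument, the only one we know, rests on the empirical process theory of two companion papers (Giessing, 2023a,b). We ask three questions.

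- *For which exponents and estimators is the assertion true?*
- *What must be added when it is not?*
- *Is there a direct proof?*

### 1.2 Contributions and outline of the paper

The *statistical contributions* are a corrected size theorem (Section 2.2) and counterexamples to the original one (Section 2.3). The *probabilistic contribution* is an anti-concentration inequality for finite $p$ that holds uniformly over dimensions and covariance matrices (Appendix A.1). With this inequality, the size theorem takes about a page. Appendices B and C contain the proofs. They use no result from [GF] or its companions.

### 1.3 Notation

The exponent $p$ is fixed and $1/p+1/q=1$. The dimensions and the law of the data may vary with $n$. We work along an arbitrary sequence of null distributions, which also covers the supremum over null means in [GF].

We write $Y$ for a copy of $Y_1$ and $Y^{(k)}$ for its coordinates. Further, $Z\sim N(0,\Omega)$, $\omega_k^2=\Omega_{kk}$, $\Delta_n=\widehat\Omega_n-\Omega$, and $\|A\|_{q\to p}=\sup_{\|x\|_q=1}\|Ax\|_p$. The sample covariance matrix is $\widehat\Omega_n^{\rm naive}=n^{-1}\sum_i(Y_i-\bar Y)(Y_i-\bar Y)'$. The $j$th derivative in direction $y$ is $\partial_y^j$. Constants $c,C>0$ depend on $p$ only. Finally,
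$$\mathcal P=\{2\}\cup[3,\infty),\qquad \sigma^2=\mathrm{Var}(\|Z\|_p),\qquad m_3^3=\mathrm E\|Y\|_p^3\vee \mathrm E\|Z\|_p^3 .$$

## 2 Properties of the bootstrap test

### 2.1 High-level assumptions and a simple sufficient condition

The hypotheses of [GF, Theorem 4] are the following.

**Assumption 1.** $m_3=o(n^{1/6}\sigma)$.

**Assumption 2.** $(\mathrm E\|Y\|_p^s)^{1/s}/(\mathrm E\|Y\|_p^3)^{1/3}=o(n^{1/3-1/s})$ for some $s>3$.

**Assumption 3.** $\|\Delta_n\|_{q\to p}=o_P(\sigma^2)$.

To correct them we define a moment $b$ and a scale $\tau$:

| exponent | $b$ | $\tau$ |
|---|---|---|
| $p\in\mathcal P$ | $m_3$ | $\sigma$ |
| $p\in[1,3)\setminus\{2\}$ | $\lVert\beta\rVert_p$ | $\sigma$ |
| $p=\infty$ | $(\log 3t)^{2/3}m_3$ | $\mathrm E\lVert Z\rVert_\infty/\log 3t$ |

In the middle row, $\beta_1,\dots,\beta_t$ are any positive numbers with $\beta_k^3\ge \mathrm E|Y^{(k)}|^3$. For symmetric $\Delta$ we also define
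$$D_p(\Delta)=\begin{cases}\sum_k(\beta_k/b)^{p-2}|\Delta_{kk}|,&1\le p<2,\\ |\mathrm{tr}\,\Delta|,&p=2,\\ \|(\Delta_{kk})_{k\le t}\|_{p/2},&2<p<\infty,\\ (\log 3t)\,\|\Delta\|_{1\to\infty},&p=\infty.\end{cases}$$

**Assumption 4 (Third moments).** $b=o(n^{1/6}\tau)$.

**Assumption 5 (Covariance estimate).** $\|\Delta_n\|_{q\to p}+D_p(\Delta_n)=o_P(\tau^2)$.

For $p\in\mathcal P$, Assumption 4 is exactly Assumption 1. For finite $p$, Assumption 5 adds to Assumption 3 only a condition on the diagonal, and the sample variances satisfy that condition.

**Lemma 2.1 (Estimators that keep the sample variances).** *Let $p<\infty$ and suppose that $\widehat\Omega_n$ has the same diagonal as $\widehat\Omega_n^{\rm naive}$. Then Assumptions 3 and 4 imply Assumption 5.*

### 2.2 Asymptotic size

**Theorem 2.2 (Asymptotic size).** *Let $1\le p\le\infty$ and suppose that Assumption 4 holds. Then (1) holds if either*

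*(i) $\widehat\Omega_n=\widehat\Omega_n^{\rm naive}$, or*

*(ii) $\widehat\Omega_n$ satisfies Assumption 5.*

In terms of the original assumptions, this gives the following.

**Corollary 2.3.** *Suppose that Assumption 1 holds. Let $p\in\mathcal P$, or let $p<3$ and $\mathrm E|Y^{(k)}|^3=O(\omega_k^3)$ uniformly in $k$. Then (1) holds for $\widehat\Omega_n^{\rm naive}$. It also holds for every estimator that satisfies Assumption 3 and has the sample variances on its diagonal.*

**Remark 1 (On the method).** Lindeberg's argument for smooth norms is classical (Kuelbs and Kurtz, 1974; Paulauskas, 1976), and Bentkus and Götze (1993) study the role of three derivatives. Case (i) avoids covariance estimation by applying that argument to two bootstrap replicates at once. This device goes back to Hoeffding (1952); see Bücher and Kojadinovic (2019) for the bootstrap.

**Remark 2 (Comparison with results for maxima).** For $p=\infty$ we use the smooth maximum, as in Chernozhukov et al. (2013). For bounded independent coordinates of unit variance, Assumption 4 reduces to their familiar condition $(\log t)^7=o(n)$. We include this exponent for completeness. Vijaykumar (2026) treats degenerate variances, and Chernozhukov et al. (2026) give sharp approximation rates.

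### 2.3 Failure under the original assumptions

**Theorem 2.4 (Counterexamples).** *In each of the following cases there is a sequence of null distributions for which Assumptions 1–3 hold and the rejection probability has the stated limit for every $\alpha\in(0,1)$.*

*(i) For $1\le p\le\infty$ and $\widehat\Omega_n=\widehat\Omega_n^{\rm naive}+\lambda_nI$ with suitable $\lambda_n\to0$, the limit is $0$.*

*(ii) For $p\in[1,2)\cup\{\infty\}$ and $\widehat\Omega_n=\widehat\Omega_n^{\rm naive}$, the limit is $1$.*

*(iii) For $2<p<3$ and $\widehat\Omega_n=\widehat\Omega_n^{\rm naive}$, the limit is $0$.*

**Remark 3 (On the source of the error).** In (ii) and (iii) the Kolmogorov distance between $T_{n,p}$ and $\|Z\|_p$ tends to one, while the upper bound in [GF, Theorem A.1] tends to zero. That Gaussian approximation is therefore false, and so is its case $p=\infty$, Proposition 1 of Giessing (2023b). Example (i) has Gaussian data and isolates a second problem: $\|\Delta_n\|_{q\to p}$ does not detect many small errors on the diagonal.

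## 3 Discussion

The questions of Section 1.1 have the following answers.

- *Range of validity.* With the sample covariance matrix, [GF, Theorem 4] is true if and only if $p\in\mathcal P$. With arbitrary estimators it is false for every $p$.
- *Corrections.* It suffices to measure third moments coordinatewise when $p\in[1,3)\setminus\{2\}$, to insert logarithmic factors when $p=\infty$, and to control the diagonal of a general estimator. Assumption 2 is never needed.
- *A direct proof.* No empirical process theory, Stein equation or induction on $n$ is required.

Our constants depend on $p$, so exponents that grow with $n$, such as $p=\log t$, are not covered.

# Supplementary Materials

## A Tools for high-dimensional $\ell_p$-statistics

### A.1 Anti-concentration

**Theorem A.1 (Anti-concentration).** *For $1\le p\le\infty$, every $\Omega\ne0$ and $0<\delta\le1$,*
$$\sup_{u\in\mathbb R}\mathrm P\big(u<\|Z\|_p\le u+\delta\tau\big)\le C\delta^{\kappa},$$
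*where $\kappa=1/(4p+12)$ if $p<\infty$ and $\kappa=2/5$ if $p=\infty$.*

**Remark A.1 (Comparison with earlier inequalities).** For even $p$, a bound of this form follows from Carbery and Wright (2001). For $p=2$ see also Götze et al. (2019). Rhee and Talagrand (1986) use uniform convexity to bound the density of the norm under a fixed Gaussian measure. Giessing and Fan (2020) state bounds that involve the rank of $\Omega$.

The argument in [GF] uses the inequality with $\kappa=1$ and $\tau=\sigma$ for all $p$, taken from Giessing (2023a). Vijaykumar (2026, Section 2.3) has shown that this version fails for maxima. Our case $p=\infty$ is a weak form of Corollary 7 in that paper, and we reprove it by the same method, which is due to Nazarov (2003).

### A.2 Smoothing and replacement

Define a norm $L$ on $\mathbb R^t$ by
$$L(y)=\begin{cases}\|y\|_p,&p\in\mathcal P,\\ \big(\sum_k(\beta_k/b)^{p-3}|y_k|^3\big)^{1/3},&p\in[1,3)\setminus\{2\},\\ (\log3t)^{2/3}\|y\|_\infty,&p=\infty.\end{cases}$$
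Then
$$\|y\|_p\le L(y),\qquad \mathrm EL(Y)^3\vee\mathrm EL(Z)^3\le2b^3. \tag{2}$$
In the middle case, the first bound is the power mean inequality with the probability weights $(\beta_k/b)^p$, and the second uses $\mathrm E|Z_k|^3\le2\omega_k^3\le2\beta_k^3$. The other cases are immediate.

**Lemma A.2 (Smoothing the norm).** *For each $\varepsilon>0$ there is a smooth function $N$ with $\|x\|_p\le N(x)\le\|x\|_p+\varepsilon$ and $\|\nabla N\|_q\le1$ such that, for all $y$, all symmetric $\Delta$ and $j=1,2,3$,*
$$|\partial_y^jN|\le C\varepsilon^{1-j}L(y)^j,\qquad |\mathrm{tr}(\Delta\nabla^2N)|\le C\varepsilon^{-1}\big(\|\Delta\|_{q\to p}+D_p(\Delta)\big).$$

The last tool is standard.

**Lemma A.3 (Replacement and interpolation).** *Let $h$ be smooth with bounded derivatives of order at most three.*

*(i) Let $V_1,\dots,V_n$ be i.i.d. and centered, and let $G$ be centered Gaussian with the same covariance. If $\sup_x|\partial_y^3h(x)|\le\Lambda(y)$ for all $y$, then*
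$$\Big|\mathrm Eh\Big(n^{-1/2}\sum_iV_i\Big)-\mathrm Eh(G)\Big|\le n^{-1/2}\big(\mathrm E\Lambda(V_1)+\mathrm E\Lambda(G)\big).$$

*(ii) If $G_0\sim N(0,\Omega_0)$ and $G_1\sim N(0,\Omega_1)$, then*
$$|\mathrm Eh(G_1)-\mathrm Eh(G_0)|\le\tfrac12\sup_x\big|\mathrm{tr}\big((\Omega_1-\Omega_0)\nabla^2h(x)\big)\big|.$$

## B Proofs of results in the main text

### B.1 Proofs of Section 2.1

**Proof of Lemma 2.1.** We use the type inequality for $\ell_\nu$ (Ledoux and Talagrand, 1991, Section 9.2). For $1\le\nu<\infty$, $1\le s\le\nu\wedge2$ and i.i.d. centered vectors $\xi_i$, it states that
$$\mathrm E\Big\|n^{-1}\sum_i\xi_i\Big\|_\nu^s\le C_\nu\, n^{1-s}\,\mathrm E\|\xi_1\|_\nu^s .$$
The seminorm $D_p$ depends only on the diagonal. Hence $D_p(\Delta_n)\le D_p(\Delta^\circ)+D_p(\bar Y\bar Y')$, where $\Delta^\circ=n^{-1}\sum_iY_iY_i'-\Omega$.

Apply the inequality with $s=3/2$ to the diagonal of $\Delta^\circ$ in $\ell_{p/2}$ if $p\ge3$, and to its trace if $p=2$. For the other exponents apply it to each diagonal entry, which gives $(\mathrm E|\Delta^\circ_{kk}|^{3/2})^{2/3}\le Cn^{-1/3}\beta_k^2$, and sum over $k$. In every case $D_p(\Delta^\circ)=O_P(n^{-1/3}b^2)$.

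Moreover, $\mathrm ED_p(\bar Y\bar Y')\le Cb^2/n$. For $p<2$ this follows from $\omega_k\le\beta_k$. For $p\ge2$ we have $D_p(\bar Y\bar Y')=\|\bar Y\|_p^2$ and take $s=2$, $\nu=p$. By Assumption 4, $D_p(\Delta_n)=o_P(\sigma^2)$. ∎

### B.2 Proofs of Section 2.2

**Proof of Theorem 2.2.** By Assumption 4 we can choose $\varepsilon=\varepsilon_n$ such that
$$\varepsilon/\tau\to0,\qquad\eta_n:=b^3/(\sqrt n\,\varepsilon^3)\to0 .$$
Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. With $N$ from Lemma A.2, put $f_u(x)=\psi((N(x)-u)/\varepsilon)$. Then
$$\mathbf 1\{\|x\|_p\le u\}\le f_u(x)\le\mathbf 1\{\|x\|_p\le u+2\varepsilon\},\qquad|\partial_y^jf_u|\le C\,(L(y)/\varepsilon)^j\quad(j\le3). \tag{3}$$
Let $u=u_n$ be any deterministic sequence. Write $f=f_u$, and let $\mathrm E^*$ denote expectation given the data.

*Step 1: the statistic.* By (2), (3) and Lemma A.3(i),
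$$|\mathrm Ef(S_n)-\mathrm Ef(Z)|\le C\eta_n. \tag{4}$$
In particular, $\mathrm P(T_{n,p}>u+2\varepsilon)\le\mathrm P(\|Z\|_p>u)+C\eta_n$, so $T_{n,p}=O_P(b+\varepsilon)$.

*Step 2: the bootstrap.* We claim that
$$\mathrm E^*f(Z_n^*)-\mathrm Ef(Z)=o_P(1). \tag{5}$$
In case (ii), Lemmas A.2 and A.3(ii) bound the absolute difference by $C\varepsilon^{-2}(\|\Delta_n\|_{q\to p}+D_p(\Delta_n))$. This is $o_P(1)$ if $\varepsilon/\tau\to0$ slowly enough. We may assume this, since enlarging $\varepsilon$ decreases $\eta_n$.

In case (i), let $g_i,\tilde g_i$ be independent standard normals, independent of the data, and put $S_n^g=n^{-1/2}\sum_ig_iY_i$. The vector $g_iY_i$ has covariance $\Omega$, and $(g_iY_i,\tilde g_iY_i)$ has covariance $\mathrm{diag}(\Omega,\Omega)$. Apply Lemma A.3(i) to $f(x)$ and to $f(x)f(\tilde x)$ to obtain
$$\mathrm E\big[\mathrm E^*f(S_n^g)\big]=\mathrm Ef(Z)+O(\eta_n),$$
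$$\mathrm E\big[(\mathrm E^*f(S_n^g))^2\big]=\mathrm E\big[f(S_n^g)f(S_n^{\tilde g})\big]=(\mathrm Ef(Z))^2+O(\eta_n).$$
Thus $\mathrm E^*f(S_n^g)-\mathrm Ef(Z)\to0$ in $L^2$. We may take
$$Z_n^*=n^{-1/2}\sum_ig_i(Y_i-\bar Y)=S_n^g-\bar g\,S_n,\qquad\bar g=n^{-1}\sum_ig_i. \tag{6}$$
Since $\|\nabla f\|_q\le C/\varepsilon$, we get $\mathrm E^*|f(Z_n^*)-f(S_n^g)|\le CT_{n,p}/(\varepsilon\sqrt n)=o_P(1)$. This proves (5).

*Step 3: quantiles.* Let $F_n$ be the distribution function of $\|Z\|_p$, and $F_n^*$ the conditional distribution function of $\|Z_n^*\|_p$. By Theorem A.1, $F_n$ is continuous and $F_n(u+2\varepsilon)-F_n(u-2\varepsilon)\to0$. Using (3)–(5) for both $f_u$ and $f_{u-2\varepsilon}$ gives
$$\mathrm P(T_{n,p}\le u)=F_n(u)+o(1),\qquad F_n^*(u)=F_n(u)+o_P(1).$$
Fix $\alpha$ and $0<\gamma<\alpha\wedge(1-\alpha)$, and choose $u_n^\pm$ with $F_n(u_n^\pm)=1-\alpha\pm\gamma$. With probability tending to one, $u_n^-<c_p^*(1-\alpha)\le u_n^+$. The rejection probability is therefore within $\gamma+o(1)$ of $\alpha$. As $\gamma$ is arbitrary, it converges to $\alpha$. It is monotone in $\alpha$ and lies in $[0,1]$, so the convergence is uniform. ∎

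**Proof of Corollary 2.3.** For $p\in\mathcal P$, Assumptions 1 and 4 coincide. In the other case we can choose $\beta$ with $\|\beta\|_p^p=O(\sum_k\omega_k^p)$. Since $\sum_k\omega_k^p\le C\,\mathrm E\|Z\|_p^p\le Cm_3^p$, Assumption 4 holds again. Apply Theorem 2.2 and Lemma 2.1. ∎

### B.3 Proofs of Section 2.3

**Proof of Theorem 2.4.** Let $g\sim N(0,1)$ and $r=0$. Until the last paragraph, $R=I$.

*Statement (i).* Take $t=n$ and $Y=(g,0,\dots,0)'$. Then $\|Y\|_p$, $\|Z\|_p$ and $T_{n,p}$ all have the law of $|g|$, so Assumptions 1 and 2 hold. Put $\lambda_n=n^{-2/p}\log n$ for $p<\infty$, and $\lambda_n=(\log n)^{-1/2}$ for $p=\infty$. Assumption 3 holds because
$$\|\Delta_n\|_{q\to p}\le O_P(n^{-1/2})+\lambda_nn^{(2/p-1)_+}=o_P(1).$$
The last $n-1$ coordinates of $Z_n^*$ are i.i.d. $N(0,\lambda_n)$. Their norm is of order $(\log n)^{1/2}$ for $p<\infty$ and $(\log n)^{1/4}$ for $p=\infty$. Hence $c_p^*(1-\alpha)\to\infty$.

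*Statements (ii) and (iii) for finite $p$.* Let $\ell=\log n$, $K=\lceil n\ell\rceil$ and $A=\ell\,n^{1/2-1/p}$. In $\mathbb R^{K+1}$, with basis $e_0,\dots,e_K$, put
$$Y_i=\xi_ie_0+A\zeta_ie_{J_i}.$$
Here $\xi_i,\zeta_i$ are uniform signs, $J_i$ is uniform on $\{1,\dots,K\}$, and all are independent. Let $n_k=\#\{i:J_i=k\}$ and $\Gamma=\sum_kn_k^3\mathbf 1\{n_k\ge2\}$. Since $j^3\le j(j-1)(j-2)+4j(j-1)$ for $j\ge2$,
$$\mathrm E\Gamma\le K\big((n/K)^3+4(n/K)^2\big)\le5n/\ell=o(n). \tag{7}$$

We first compute the rejection probability. Between $n-\Gamma$ and $n$ of the counts $n_k$ equal one. Apart from its coordinate $0$, which is $O_P(1)$, the vector $S_n$ equals $\ell n^{-1/p}\sum_i\zeta_ie_{J_i}$. By (7), $T_{n,p}/\ell\to1$ in probability.

Given the data, coordinate $0$ of $S_n^g$ is standard normal, and coordinates $1,\dots,K$ are independent $N(0,\ell^2n^{-2/p}n_k)$. By (6), (7) and the law of large numbers,
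$$\|Z_n^*\|_p/\ell\to\gamma_p:=(\mathrm E|g|^p)^{1/p}$$
in probability. Hence $c_p^*(1-\alpha)/\ell\to\gamma_p$ in probability as well. Since $\gamma_p<1$ for $p<2$ and $\gamma_p>1$ for $p>2$, the stated limits follow.

We next check the assumptions. Assumption 2 holds because $\|Y\|_p$ is constant. This constant is at most $1+A=O(n^{1/6-c})$, as $p<3$. Write $Z=(g,\tilde Z)$ with $\tilde Z\sim N(0,A^2K^{-1}I_K)$ independent of $g$. Then
$$(\mathrm E\|\tilde Z\|_p^3)^{1/3}\le CAK^{1/p-1/2}\le C\ell^2 .$$
The derivative of $x\mapsto\|(x,\tilde Z)\|_p$ on $[1,2]$ is at least $(2+\|\tilde Z\|_p)^{1-p}$, which exceeds $c\ell^{-4}$ with probability at least $1/2$. Comparing the events $\{|g|\le1\}$ and $\{|g|\ge2\}$ gives
$$\sigma^2\ge\mathrm E\,\mathrm{Var}(\|Z\|_p\mid\tilde Z)\ge c\ell^{-8}.$$
Thus Assumption 1 holds. For Assumption 3, write
$$\Delta_n=A^2\sum_{k=1}^K\Big(\frac{n_k}n-\frac1K\Big)e_ke_k'+e_0v'+ve_0'-\bar Y\bar Y',\qquad v=\frac An\sum_i\xi_i\zeta_ie_{J_i}.$$
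By (7), $\|v\|_p$ and $\|\bar Y\|_p$ are $O_P(\ell/\sqrt n)$, and $\max_kn_k=O_P(n^{1/3})$. Consequently
$$\|\Delta_n\|_{q\to p}=O_P\big(K^{(2/p-1)_+}A^2n^{-2/3}+\ell n^{-1/2}\big)=O_P(\ell^3n^{-1/3})=o_P(\sigma^2).$$

Note also that $\|\tilde Z\|_p/\ell=(\gamma_p+o_P(1))(K/n)^{1/p-1/2}$ tends to $0$ or $\infty$. This justifies Remark 3.

*Statement (ii) for $p=\infty$.* Let $X_i$ be the vectors just constructed for $p=1$, and let the rows of $R$ be all $2^{K+1}$ sign vectors. Then $\|Rx\|_\infty=\|x\|_1$ and $\|R\Delta R'\|_{1\to\infty}=\|\Delta\|_{\infty\to1}$. The assumptions and the test therefore coincide with those for $p=1$. ∎

## C Proofs of results in the supplementary materials

### C.1 Proofs of Section A.1

We use the following case of the theorem of Prékopa (1973). *If $\mathcal K$ is a closed convex set and $\xi$ is a possibly degenerate Gaussian vector, then $x\mapsto\mathrm P((x,\xi)\in\mathcal K)$ is log-concave.*

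Write $Z_k=a_k'g$, where $g$ is now a standard Gaussian vector and $\|a_k\|_2=\omega_k$. Discard the coordinates with $a_k=0$.

**Proof of Theorem A.1 for $p<\infty$.** Put
$$W(x)=\sum_k|a_k'x|^p,\qquad F(u)=\mathrm P(W(g)\le u),\qquad M=\sum_k\omega_k^{p-2}a_ka_k',\qquad m=\|M\|_F,$$
where $\|\cdot\|_F$ is the Frobenius norm. We show that $F^{2p+6}$ is Lipschitz with constant $C/m$.

By Prékopa's theorem, $\log F$ is concave on $(0,\infty)$. Fix a point $u>0$ at which $\lambda=(\log F)'(u)$ exists and is positive. Let $B=M/(2m)$, so that $0\preceq B\preceq I/2$ and $\|B\|_F=1/2$. Take independent $U\sim N(0,I-B)$ and $V\sim N(0,B)$, and define
$$\mathcal E=\{W(U+V)\vee W(U-V)\le u\},\qquad \mathcal J=\mathrm E\Big[\Big(\frac{W(U+V)+W(U-V)}2-W(U)\Big)\mathbf 1_{\mathcal E}\Big].$$
We bound the convexity gap $\mathcal J$ from both sides.

*Step 1: upper bound.* The density of the law of $U$ with respect to that of $g$ has second moment
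$$\det(I-B^2)^{-1/2}\le(1-\|B\|_F^2)^{-1/2}\le2.$$
Concavity gives $F(u-s)\le e^{-\lambda s}$ for $s\ge0$. By Cauchy–Schwarz,
$$\mathcal J\le\mathrm E(u-W(U))_+\le\Big(2\int_0^\infty2sF(u-s)\,ds\Big)^{1/2}\le\frac2\lambda. \tag{8}$$

*Step 2: the probability of $\mathcal E$.* Comparing covariances shows that $(U+V,U-V)$ has the law of $(G_0+G_1,G_0+G_2)$, where $G_0\sim N(0,I-2B)$ and $G_1,G_2\sim N(0,2B)$ are independent. Conditioning on $G_0$ and using Jensen's inequality, we get
$$\rho:=\mathrm P(\mathcal E)/3\ge F(u)^2/3. \tag{9}$$

*Step 3: lower bound.* Let $\chi(x,y)=\frac12(|x+y|^p+|x-y|^p)-|x|^p\ge0$, so that
$$\mathcal J=\sum_k\mathrm E[\chi(a_k'U,a_k'V)\mathbf 1_{\mathcal E}].$$
For $|y|\le z$, two applications of the convexity of $x\mapsto x^{(p+1)/2}$ give
$$\int_{-z}^z\chi(x,y)\,dx=\frac{(z+y)^{p+1}+(z-y)^{p+1}-2z^{p+1}}{p+1}\ge\frac{2(z^2+y^2)^{(p+1)/2}-2z^{p+1}}{p+1}\ge z^{p-1}y^2. \tag{10}$$

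Fix $k$ and write $a_k'U=s\xi$ and $a_k'V=v\zeta$ with independent standard normals $\xi,\zeta$. Here
$$0<v^2=a_k'Ba_k\le\omega_k^2/2\le s^2\le\omega_k^2 .$$
Let $Q(x,y)=\mathrm P(\mathcal E\mid\xi=x,\zeta=y)$, defined by regressing $U$ on $\xi$ and $V$ on $\zeta$. The event $\mathcal E$ is a convex condition on $(U,V)$, and it is invariant under a sign change of either vector. The two regression residuals are independent centered Gaussians. Hence $Q$ is log-concave and even in each variable, so it is nonincreasing in $|x|$ and in $|y|$ (compare Anderson, 1955). It follows that
$$3\rho=\mathrm EQ(\xi,\zeta)\le\mathrm P(|\xi|<\rho)+\mathrm P(|\zeta|<\rho)+Q(\rho,\rho)\le2\rho+Q(\rho,\rho).$$
Thus $Q\ge\rho$ on $[-\rho,\rho]^2$. The density of $(\xi,\zeta)$ is at least $c$ on this square. By (10) with $z=s\rho$,
$$\mathrm E[\chi(s\xi,v\zeta)\mathbf 1_{\mathcal E}]\ge c\rho\int_{-\rho}^\rho\int_{-\rho}^\rho\chi(sx,vy)\,dx\,dy\ge c\rho^{p+3}s^{p-2}v^2\ge c\rho^{p+3}\omega_k^{p-2}a_k'Ba_k .$$
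Sum over $k$, and use $\mathrm{tr}(MB)=m/2$ and (9). The result is
$$\mathcal J\ge c\,m\,F(u)^{2p+6}. \tag{11}$$

By (8) and (11), $(F^{2p+6})'=(2p+6)\lambda F^{2p+6}\le C/m$ almost everywhere. The function $F$ is locally Lipschitz on $(0,\infty)$ and $F(0+)=0$, so $F^{2p+6}$ is Lipschitz as claimed. Since $x\mapsto x^{2p+6}$ is superadditive,
$$F(u+h)-F(u)\le C(h/m)^{1/(2p+6)}\qquad(u\in\mathbb R,\ h\ge0). \tag{12}$$

*Step 4: from $W$ to the norm.* Let $\varrho_{jk}$ be the correlation of $Z_j$ and $Z_k$. Only even Hermite polynomials occur in the orthonormal expansion of $|x|^p$. If $c_{2i}$ are the coefficients, Mehler's formula gives
$$\mathrm{Var}\,W(g)=\sum_{j,k}\omega_j^p\omega_k^p\sum_{i\ge1}c_{2i}^2\varrho_{jk}^{2i}\le C\sum_{j,k}\omega_j^p\omega_k^p\varrho_{jk}^2=Cm^2 .$$
Let $\nu=(\mathrm EW(g))^{1/p}$. Since $\nu^{p-1}|x-\nu|\le|x^p-\nu^p|$ for $x\ge0$, we get $\nu^{p-1}\sigma\le Cm$. Also $m\le\mathrm{tr}\,M\le C\nu^p$, so $\sigma\le C\nu$.

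It suffices to consider $u\ge0$. If $u^p>\delta^{-1/2}\nu^p$, Markov's inequality gives $\mathrm P(\|Z\|_p>u)\le\delta^{1/2}$. Otherwise,
$$(u+\delta\sigma)^p-u^p\le C\delta^{-1/2}\nu^{p-1}\,\delta\sigma\le C\delta^{1/2}m,$$
and (12) completes the proof. ∎

**Proof of Theorem A.1 for $p=\infty$.** List the distinct vectors among the $\pm a_k$ as $v_1,\dots,v_J$, where $J\le2t$. Fix $u>0$ and let $\mathcal K=\{x:\max_jv_j'x\le u\}$. Let $P_j$ be the orthogonal projection onto the hyperplane $\{v_j'x=u\}$. Put $\pi_j=\mathrm P(P_jg\in\mathcal K)$ and $z_j=u/\|v_j\|_2$, and write $\phi,\Phi$ for the standard normal density and distribution function.

Ties among the $v_j'g$ have probability zero, and $P_jg$ is independent of $v_j'g$. So $\|Z\|_\infty$ has a density $f$ with
$$uf(u)=\sum_jz_j\phi(z_j)\pi_j.$$
On the event $\{v_j'g>u,\ P_jg\in\mathcal K\}$, the point $P_jg$ is the nearest point of $\mathcal K$ to $g$. This point determines the direction of $v_j$, and $v_j'P_jg=u$ determines its length. These events are therefore disjoint, and $\sum_j(1-\Phi(z_j))\pi_j\le1$.

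Let $z_0=2\sqrt{\log3t}$. Using Mills' inequality $z\phi(z)\le(1+z^2)(1-\Phi(z))$ for the terms with $z_j\le z_0$, we obtain
$$uf(u)\le1+z_0^2+2tz_0\phi(z_0)\le C\log3t .$$

Now let $\nu=\mathrm E\|Z\|_\infty$ and $\bar\omega=\max_k\omega_k$. The Gaussian Poincaré inequality gives $\sigma\le\bar\omega$. For $0<\gamma\le1/2$, the coordinate of largest variance and Chebyshev's inequality yield
$$\mathrm P(\|Z\|_\infty\le\gamma\nu)\le\min\{\gamma\nu/\bar\omega,\ 4\bar\omega^2/\nu^2\}\le(4\gamma^2)^{1/3}.$$
Above $\gamma\nu$ the density is at most $C/(\gamma\tau)$. An interval of length $\delta\tau$ thus has probability at most $2\gamma^{2/3}+C\delta/\gamma$. Take $\gamma=\delta^{3/5}/2$. ∎

### C.2 Proofs of Section A.2

**Proof of Lemma A.2.** First let $p<\infty$. Put $w_k=t^{-1/p}$ if $p\in\mathcal P$, and $w_k=\beta_k/b$ otherwise, so that $\|w\|_p=1$. Define
$$\rho_k=(x_k^2+\varepsilon^2w_k^2)^{1/2},\qquad H=\sum_k\rho_k^p,\qquad N=H^{1/p}.$$
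Then $\|x\|_p\vee\varepsilon\le N\le\|x\|_p+\varepsilon$. Also $N$ is $1$-Lipschitz for $\|\cdot\|_p$, which gives $\|\nabla N\|_q\le1$ and the case $j=1$. We claim that
$$|\partial_y^jH|\le CN^{p-1}\varepsilon^{1-j}L(y)^j\qquad(j=2,3). \tag{13}$$
For $p=2$ this is clear from $H=\|x\|_2^2+\varepsilon^2$. For other $p$, differentiation gives $|\partial_y^jH|\le CA_j$, where $A_j=\sum_k\rho_k^{p-j}|y_k|^j$. Hölder's inequality gives $A_1\le N^{p-1}L(y)$, and also $A_3\le N^{p-3}L(y)^3$ if $p\ge3$. If $p<3$, then $\rho_k\ge\varepsilon w_k$ gives $A_3\le\varepsilon^{p-3}L(y)^3$. Since $N\ge\varepsilon$ and $A_2^2\le A_1A_3$, (13) follows.

The cases $j=2,3$ now follow from (13), the bound $N\ge\varepsilon$, and the identities
$$\nabla^2N=\frac{\nabla^2H}{pN^{p-1}}-(p-1)\frac{\nabla N\,\nabla N'}N,$$
$$\partial_y^3N=\frac{\partial_y^3H}{pN^{p-1}}-3(p-1)\frac{\partial_yN\,\partial_y^2N}N-(p-1)(p-2)\frac{(\partial_yN)^3}{N^2}.$$

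The matrix $\nabla^2H$ is diagonal with entries bounded by $C\rho_k^{p-2}$, and it equals $2I$ if $p=2$. So $|\mathrm{tr}(\Delta\nabla^2H)|$ is at most $CN^{p-2}D_p(\Delta)$ if $p\ge2$, and at most $C\varepsilon^{p-2}D_p(\Delta)$ if $p<2$. Together with $|\nabla N'\Delta\nabla N|\le\|\Delta\|_{q\to p}$, the first identity gives the trace bound.

For $p=\infty$, let $\theta=\varepsilon^{-1}\log3t$ and
$$N(x)=\theta^{-1}\log\sum_k\big(e^{\theta x_k}+e^{-\theta x_k}\big).$$
Then $\|x\|_\infty\le N(x)\le\|x\|_\infty+\varepsilon$. Let $\xi$ take the values $\pm e_k$ with probabilities proportional to $e^{\pm\theta x_k}$. Then
$$\nabla N=\mathrm E\xi,\qquad\nabla^2N=\theta\,\mathrm{Cov}(\xi),\qquad\partial_y^3N=\theta^2\,\mathrm E(y'\xi-\mathrm Ey'\xi)^3 .$$
The remaining claims follow from $\|\xi\|_1=1$ and $\log3t\ge1$. ∎

**Proof of Lemma A.3.** For (i), replace the $V_i$ one at a time by independent copies of $G$. At each step, expand $h$ to second order around the normalized sum of the other terms. The expectations of the two Taylor polynomials agree. The two remainders contribute at most $n^{-3/2}(\mathrm E\Lambda(V_1)+\mathrm E\Lambda(G))/6$. Sum over the $n$ steps.

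For (ii), take $G_0,G_1$ independent and put $G_s=\sqrt s\,G_1+\sqrt{1-s}\,G_0$. Gaussian integration by parts gives
$$\frac d{ds}\mathrm Eh(G_s)=\tfrac12\,\mathrm E\,\mathrm{tr}\big((\Omega_1-\Omega_0)\nabla^2h(G_s)\big).$$
Integrate over $s\in(0,1)$. ∎
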